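# ROTATION AND THE RATE OF QUADRATIC REGULARIZATION IN MULTISTAGE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solvable problem of extended linear-quadratic programming can be treated through strictly quadratic subproblems with a proximal parameter $\gamma$. Rockafellar's estimate allows on the order of $1+(a\gamma)^2$ subproblems for each eventual halving of the error, where $a$ is an error bound constant. Known accelerations allow on the order of $1+a\gamma$. Both counts are improved here by means of a rotation modulus $\chi$, which is independent of the linear terms of the problem and can be far smaller than $a$. The unaltered method needs $O(1+a\gamma+(\chi\gamma)^2)$ subproblems, whether or not the solution is unique. For constant $\gamma$, its residual after $N$ steps from initial distance $d$ is at most $(1+o(1))\gamma d/N$, uniformly in the linear terms and the starting point. When $\chi$, or a bound used in its place, is known, moving the proximal centers lowers the residual to $O((1+\chi\gamma)\gamma d/N^2)$ and, for $a\ge\chi$, the count to $O(\sqrt{(1+a\gamma)(1+\chi\gamma)})$. For $N\ge 1+\chi\gamma$ and $a\gamma\ge1$ respectively, these are the best dimension-free orders among schemes that keep the regularization fixed and take centers in the affine hull of earlier iterates.

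## 1. Introduction.

Multistage problems with piecewise linear-quadratic costs are easiest to handle when their quadratic terms are positive definite, because primal and dual gradients can then be computed by running the dynamics forward and backward. Rockafellar [1] reduced the general case to this one through the proximal point algorithm [2]. His main result on convergence, [1, Theorem 8], assumes unique primal and dual solutions and proximal parameters tending to $\gamma$. It bounds the upper limit of the ratios of successive errors by

$$\frac{a\gamma}{(1+(a\gamma)^2)^{1/2}}, \tag{1}$$

where $a$ is the constant in an error bound of Robinson [3]. For large $a\gamma$ this allows about $(a\gamma)^2$ subproblems for each halving of the error.

Later work has gone in two directions. In one, the scope of the estimate has been widened. Luque [4] removed uniqueness, while Rockafellar [5], [6], and Li, Rockafellar and Sun [7] treated convergence to a particular solution and variable or semidefinite metrics. In the other, the algorithm has been accelerated. For general monotone mappings its residual after $N$ steps has worst-case order $N^{-1/2}$; see Gu and Yang [8]. Kim [9] and Lieder [10] reached order $N^{-1}$, which is optimal for that class even when the whole history is used; see Park and Ryu [11] and Jia, Shehu and Yao [12]. Restarting such a method, as in Applegate et al. [13] and Lu and Yang [14], halves the error in $O(1+a\gamma)$ steps.

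The worst cases behind these results are rotations. A large value of $a$ can also come from weak curvature or from nearly tied costs, however, and an estimate in terms of $a$ alone has to charge for it as if it came from a slow rotation.

This paper separates the two effects through a rotation modulus $\chi$. The main result, Theorem 3, concerns the algorithm of [1] as it stands and assumes only solvability and bounded parameters. It replaces $(a\gamma)^2$ in (1) by

$$\min\{(a\gamma)^2,\ 2a\gamma+4(\chi\gamma)^2\}.$$

Theorem 4 gives a sharp one-step factor for bounded solution sets. Theorem 5 shows that, for fixed matrices, constraint sets and $\gamma$, the unaltered algorithm asymptotically meets the $N^{-1}$ bound of the accelerated methods, uniformly in the remaining data. Given a bound on $\chi$, Theorem 6 uses the same subproblems to obtain order $N^{-2}$ and a count that grows like $\sqrt a$. Theorem 7 matches these orders from below for schemes with centers in the affine hull of earlier iterates. The gain in the linear rate occurs when $\chi$ is small compared with $a$. When the two are comparable, no gain in order is possible for such schemes.

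The closest precedent for Theorem 3 is Fercoq [15], who found error bound rates pessimistic for a primal-dual method and worked instead with the growth of a smoothed duality gap. Curvature and coupling are separated for smooth, strongly convex-concave problems by Wang and Li [16], and through spectral sets by Azizian et al. [17]. For linear programs, Cole et al. [18] use variable fixing to get a count that is polylogarithmic in the accuracy and polynomial in the dimensions and a condition number of the matrix. Their dependence on accuracy is better than that of the uniform bounds below, but their result covers neither quadratic terms nor the regularization scheme.

## 2. The Multistage Model and Its Rotation Modulus.

In the model of [1], controls $u_t$ drive states through $x_0=B_0u_0+b_0$ and $x_t=A_tx_{t-1}+B_tu_t+b_t$ for $t=1,\ldots,T$. With the states eliminated, the Lagrangian is, up to a constant,

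$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru\quad\text{on }\Omega:=U\times V. \tag{2}$$

The sets $U$ and $V$ are nonempty and polyhedral, and $P$ and $Q$ are symmetric and positive semidefinite. All four decompose by stages. The coupling is $(Ru)_t=C_tx_{t-1}+D_tu_t$, where $x$ is generated with every $b_t=0$ and the last term is absent for $t=T+1$.

Write $z=(u,v)$, let $*$ denote transposition, and let $N_\Omega$ be the normal cone mapping. Put

$$K:=\begin{pmatrix}P&-R^*\\R&Q\end{pmatrix},\qquad M(z):=Kz+(p,-q),\qquad \bar M:=M+N_\Omega. \tag{3}$$

The mapping $\bar M$ is maximal monotone, and its zeros are the saddle points of (2); see [1]. *We assume throughout that the set $Z$ of saddle points is nonempty.* We write $d(z)$ for the distance to $Z$ and call any $w\in\bar M(z)$ a *residual* at $z$.

The proximal terms in [1] involve fixed positive definite matrices, one for each block of variables. We suppose these have been turned into identity matrices by a change of variables in each block, so that the norm of [1, Theorem 8] is the Euclidean norm. The *subproblem with center* $y=(\tilde u,\tilde v)$ asks for the saddle point $z$ on $\Omega$ of

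$$L(u,v)+\tfrac\gamma2|u-\tilde u|^2-\tfrac\gamma2|v-\tilde v|^2.$$

This point is characterized by $\gamma(y-z)\in\bar M(z)$. The algorithm of [1] is thus

$$w^\nu:=\gamma_\nu(z^{\nu-1}-z^\nu)\in\bar M(z^\nu),\qquad \nu=1,2,\ldots, \tag{4}$$

with a bounded sequence of parameters $\gamma_\nu>0$.

For a nonempty face $F$ of $\Omega$, let $S_F$ be the parallel subspace and $\Pi_F$ the orthogonal projection onto it. Let $N_F\subset S_F^\perp$ be the normal cone to $\Omega$ at the relative interior points of $F$. The graph of $\bar M$ is the union of the polyhedral sets

$$G_F:=\{(z,w)\mid z\in F,\ w-M(z)\in N_F\}. \tag{5}$$

Let $X_F$ be the Moore–Penrose inverse of $K_F:=\Pi_FK\Pi_F$. The *rotation modulus* is

$$\chi:=\max_F\tfrac12\|X_F-X_F^*\|. \tag{6}$$

It depends only on $P$, $Q$, $R$ and the subspaces $S_F$.

Call $F$ *critical* if $G_F$ contains a pair $(\bar z,0)$, and let $\chi_0\le\chi$ be the maximum in (6) over the critical faces. Robinson's theorem [3] says that a mapping whose graph is a finite union of polyhedral sets is locally upper Lipschitzian. Applied to $\bar M^{-1}$, it gives $a>0$ and $\varepsilon>0$ such that

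$$d(z)\le a|w|\quad\text{when }w\in\bar M(z),\ |w|\le\varepsilon. \tag{7}$$

This is the constant $a$ in (1). Since projections of polyhedral sets are closed, we can take $\varepsilon$ so small that only critical faces have pairs in $G_F$ with $|w|\le\varepsilon$.

The modulus enters the analysis through the mappings $T_\delta:=(\bar M+\delta I)^{-1}$ for $\delta>0$. These are monotone, defined everywhere, and Lipschitzian with constant $1/\delta$. On the polyhedral set $\{w+\delta z\mid(z,w)\in G_F\}$, projecting (5) onto $S_F$ shows that $T_\delta$ is affine with linear part $(K_F+\delta I)^{-1}\Pi_F$. Because $K_F+K_F^*$ is positive semidefinite, $K_F$ and $K_F^*$ have the same kernel. Splitting off that kernel gives

$$(K_F+\delta I)^{-1}\Pi_F=X_FY+\delta^{-1}\Pi',\qquad Y:=(I+\delta X_F)^{-1}, \tag{8}$$

where $\Pi'$ is the orthogonal projection onto $S_F\cap\ker K_F$. The matrix $X_F$ is monotone, so $\|Y\|\le1$. Furthermore

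$$X_FY-(X_FY)^*=Y^*(X_F-X_F^*)Y. \tag{9}$$

Although (8) may be unbounded as $\delta\to0$, its skew part is therefore no larger in norm than that of $X_F$, and converges to it.

In the *box-diagonal* case, where $U$ and $V$ are products of intervals and $P$ and $Q$ are diagonal, the modulus can be bounded without reference to any cost.

**THEOREM 1.** *In the box-diagonal case, $\chi\le\max\|R_0^{-1}\|$, where $R_0$ ranges over the nonsingular square submatrices of $R$. (The maximum is $0$ if there are none.)*

*Proof.* Each $S_F$ is a coordinate subspace. On it, $K_F+\delta I$ has the form of $K$ in (3), with positive diagonal matrices $P'$, $Q'$ and a submatrix $R'$ of $R$. Its inverse has symmetric diagonal blocks and off-diagonal blocks $W$ and $-W^*$, where

$$W=(P'+R'^*Q'^{-1}R')^{-1}R'^*Q'^{-1}.$$

The skew part of the inverse thus has norm $\|W\|$.

The vector $Wr$ is the least squares solution of the system $u=0$, $R'u=r$ with weights $P'$ and $Q'^{-1}$. For a system of full column rank with positive diagonal weights, the least squares solution is a convex combination of the solutions of the nonsingular square subsystems; see Ben-Tal and Teboulle [19]. Here such a subsystem sets some coordinates of $u$ to zero and obtains the others by applying some $R_0^{-1}$ to part of $r$. Hence $\|W\|\le\max\|R_0^{-1}\|$. Now let $\delta\to0$ in (9). □

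Two examples show how far apart $a$ and $\chi$ can be. First minimize $\frac12|u|^2$ subject to $Ru=q$, where $R$ has full row rank and least singular value $s$. The solution of $Kz=(0,r)$ has $v=(RR^*)^{-1}r$ and $u=R^*v$. Therefore $\chi=1/s$, whereas $a\ge1/s^2$.

Next take a stock model $x_t=x_{t-1}+u_t+b_t$ with scalar controls and with the stock level monitored, so that $C_t=1$ and $D_t=0$. Then $R$ is a lower triangular matrix of ones. Every nonsingular square submatrix has the same form, and its inverse is the identity minus a shift. Thus $\chi\le2$ for all horizons, intervals and costs. There is no such bound on $a$, as is seen by taking $U$ and $V$ to be whole spaces, $Q=0$, and $P$ a large multiple of $I$.

The arguments in the next three sections need only that $K$ is monotone and $\Omega$ is polyhedral. They apply equally to any solvable monotone affine variational inequality.

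## 3. An Energy for the Saddle Point Condition.

When $\bar M$ is the subdifferential of a convex function, the analysis of (4) can draw on the values of that function. The next theorem supplies a substitute. It adapts the recovery of a convex function from a cyclically monotone mapping in Rockafellar [20]. Let

$$|w\wedge w'|:=\big(|w|^2|w'|^2-(w\cdot w')^2\big)^{1/2}=|w'|\min_{t\in\mathbb R}|w-tw'|.$$

This quantity is at most $|w'||w|$ and at most $|w'||w-w'|$.

**THEOREM 2.** *There is a finite function $E\ge0$ on the graph of $\bar M$, vanishing on $Z\times\{0\}$, such that any two pairs in the graph satisfy*

$$E(z',w')\le E(z,w)+w'\cdot(z'-z)+\chi|w\wedge w'|. \tag{10}$$

*If $|w|<\varepsilon$ and $|w'|<\varepsilon$, then $\chi$ can be replaced by $\chi_0$. In all cases,*

$$E(z,w)\le w\cdot(z-\bar z)\quad\text{for every }\bar z\in Z. \tag{11}$$

*Proof.* For a pair $(z,w)$ in the graph put $y=w+\delta z$, so that $T_\delta(y)=z$. Define

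$$\Psi_\delta(y):=\int_0^1T_\delta(ty)\cdot y\,dt,\qquad E_\delta(z,w):=y\cdot z-\Psi_\delta(y).$$

Monotonicity of $T_\delta$ gives $E_\delta\ge0$. Its Lipschitz property gives $E_\delta(\bar z,0)\le\delta|\bar z|^2$ for $\bar z\in Z$.

Take a second pair, with $y'=w'+\delta z'$. On the triangle $s,t\ge0$, $s+t\le1$, consider the continuous, piecewise affine functions

$$f_1(s,t):=T_\delta(sy+ty')\cdot y,\qquad f_2(s,t):=T_\delta(sy+ty')\cdot y'.$$

Almost everywhere, $\partial_sf_2-\partial_tf_1=2y'\cdot\Sigma y$, where $\Sigma$ is the skew part of one of the matrices (8). Since $y'\cdot\Sigma y'=0$ and $\|\Sigma\|\le\chi$, this is at most $2\chi|y\wedge y'|$. The triangle has area $\frac12$, so Green's formula yields

$$\Psi_\delta(y)+\int_0^1T_\delta\big(y+t(y'-y)\big)\cdot(y'-y)\,dt-\Psi_\delta(y')\le\chi|y\wedge y'|.$$

By monotonicity the integral is at least $z\cdot(y'-y)$. Rearranging, we get

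$$E_\delta(z',w')\le E_\delta(z,w)+y'\cdot(z'-z)+\chi|y\wedge y'|. \tag{12}$$

Set $E:=\limsup_{\delta\to0}E_\delta$. Then $E\ge0$ and $E(\bar z,0)=0$, and (12) gives (10). Taking the first pair in (10) to be $(\bar z,0)$ gives (11) and shows that $E$ is finite.

Suppose finally that $|w|,|w'|<\varepsilon$, and fix $\bar z\in Z$. For small $\delta$, every point $\hat y$ of the triangle with vertices $0,y,y'$ satisfies $|\hat y-\delta\bar z|<\varepsilon$. Write $\hat y=\hat w+\delta\hat z$ with $\hat w\in\bar M(\hat z)$. From $\hat w\cdot(\hat z-\bar z)\ge0$ we obtain $|\hat w|\le|\hat y-\delta\bar z|<\varepsilon$. Only critical faces then occur in Green's formula, and $\chi_0$ can be used. □

## 4. Convergence of Strictly Quadratic Regularization.

The algorithm in this section is (4), without modification. It requires no knowledge of $a$ or $\chi$.

**THEOREM 3.** *For every starting point and every bounded sequence $\gamma_\nu>0$, one has $w^\nu\to0$. Whenever $|w^\nu|<\varepsilon$,*

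$$d(z^\nu)\le\Big(\frac{\Lambda_\nu}{1+\Lambda_\nu}\Big)^{1/2}d(z^{\nu-1}),\qquad \Lambda_\nu:=\min\{(a\gamma_\nu)^2,\ 2a\gamma_\nu+4(\chi_0\gamma_\nu)^2\}. \tag{13}$$

*The same inequality holds for every $\nu\ge1$ if $\chi_0$ is replaced by $\chi$ and $a$ by $\max\{a,d(z^0)/\varepsilon\}$.*

*Proof.* Abbreviate $(z^\nu,w^\nu,\gamma_\nu)$ to $(z,w,\gamma)$ and $E(z,w)$ to $E$. Let $\bar z$ be the point of $Z$ nearest to $z^{\nu-1}=z+w/\gamma$. Expanding $|z-\bar z+w/\gamma|^2$ and using (11), we get

$$d(z^{\nu-1})^2-d(z)^2\ge 2E/\gamma+|w|^2/\gamma^2. \tag{14}$$

Summing over $\nu$ shows that $w^\nu\to0$ and that the distances do not increase.

Suppose $|w|<\varepsilon$. By (7), $d(z)^2$ is at most $(a\gamma)^2$ times the right side of (14). This is the known argument, and it accounts for the first term in $\Lambda_\nu$.

For the second term, use maximality to choose $w'\in\bar M(z')$ with $z'+aw'=z$. Monotonicity gives $|w'|\le|w|$ and $d(z')\le d(z)$. With $t:=a|w'|$, we have from (7) that

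$$d(z)\le|z-z'|+d(z')\le2t.$$

On the other hand, (10) and $E(z',w')\ge0$ give $a|w'|^2\le E+\chi_0|w||w'|$. Thus $t^2\le aE+\chi_0|w|t$, which implies $t\le\sqrt{aE}+\chi_0|w|$. Consequently

$$d(z)\le2\sqrt{aE}+2\chi_0|w|. \tag{15}$$

By the Cauchy–Schwarz inequality,

$$d(z)^2\le\big(2a\gamma+4(\chi_0\gamma)^2\big)\big(2E/\gamma+|w|^2/\gamma^2\big).$$

Together with (14), the two estimates give $d(z)^2\le\Lambda_\nu\big(d(z^{\nu-1})^2-d(z)^2\big)$, which is (13).

With the enlarged value of $a$, the inequality $d(z)\le a|w|$ holds for all pairs in the graph having $d(z)\le d(z^0)$, regardless of the size of $w$. The same proof then applies at every step, with $\chi$ used in (10). □

Under the hypotheses of [1, Theorem 8], the first term in $\Lambda_\nu$ gives back (1). For $\gamma=1$ and small $s$, the second term lowers the count per halving in the first example of §2 from order $s^{-4}$ to order $s^{-2}$. In the stock model it lowers the count from order $a^2$ to order $a$, for every horizon.

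When $0<\chi_0\le a$, the value of $\Lambda_\nu$ is within a factor $10$ of the best possible. Indeed, the Lagrangians $u^2/(2a)$ and $-uv/\chi_0$ contract at every step with $\Lambda=(a\gamma)^2/(1+2a\gamma)$ and $\Lambda=(\chi_0\gamma)^2$ respectively, and they can be placed side by side in one problem.

An exact factor is available if the symmetric parts of the matrices $X_F$ are also measured. Let $\alpha$ be the maximum of $\frac12\|X_F+X_F^*\|$ over the critical faces. From here on we shall often normalize to $\gamma=1$ by dividing $\bar M$ by $\gamma$. This divides residuals and energies by $\gamma$ and multiplies $a$, $\alpha$, $\chi$ and $\chi_0$ by $\gamma$.

**THEOREM 4.** *Suppose $Z$ is bounded. Then $d(z^\nu)\le\rho_\nu d(z^{\nu-1})$ for all large $\nu$, where $\rho_\nu<1$ is the larger root of*

$$\big(1+\alpha\gamma_\nu+(\chi_0\gamma_\nu)^2\big)\rho^2=\alpha\gamma_\nu\rho+(\chi_0\gamma_\nu)^2. \tag{16}$$

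*For any $\alpha\ge0$, $\chi_0>0$ and $\gamma_\nu>0$, there is a problem in two variables on which a single step, from suitable points arbitrarily near the solution, attains this factor.*

*Proof.* A point at which a maximal monotone mapping has a nonempty bounded value is interior to its domain [21, Chapter 12]. Hence the range of $\bar M$ includes an open ball about $0$, which we take of radius less than $\varepsilon$. Let $(z,w)=(z^\nu,w^\nu)$ with $w$ in this ball.

For each critical face choose $(\bar z_F,0)\in G_F$, and call the face *regular* if $K_F$ is nonsingular on $S_F$. For a regular face, the pairs in $G_F$ have the form $(\bar z_F+X_Fw',w')$. For any other critical face, the residuals in $G_F$ lie in the proper subspace $\{w'\mid\Pi_Fw'\in\operatorname{rge}K_F\}$.

We claim that $z$ is a convex combination of the points $z_F:=\bar z_F+X_Fw$ for which $F$ is regular and $(z_F,w)\in G_F$. If not, there is a vector $h$ with $h\cdot z>h\cdot z_F$ for all those faces, and it can be chosen outside the finitely many proper subspaces just mentioned. Along some sequence $t\downarrow0$, the vectors $w+th$ are then residuals for one regular face $F$. Closedness gives $(z_F,w)\in G_F$. Monotonicity gives $h\cdot(z_F+tX_Fh-z)\ge0$, which is a contradiction in the limit.

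Thus $z=\bar z+Xw$, where $(\bar z,X)$ is a convex combination of the corresponding pairs $(\bar z_F,X_F)$. In particular $d(z)\le|Xw|$. For each face involved, the segment from $(\bar z_F,0)$ to $(z_F,w)$ lies in the graph. Monotonicity near its first endpoint gives $w\cdot(\bar z_F-\tilde z)\ge0$ for every $\tilde z\in Z$. Therefore $w\cdot(z-\tilde z)\ge w\cdot Xw$. After normalizing to $\gamma_\nu=1$, the expansion used for (14) gives

$$d(z^{\nu-1})^2-d(z)^2\ge2w\cdot Xw+|w|^2.$$

It remains to prove $|Xw|^2\le\Lambda(2w\cdot Xw+|w|^2)$ for $\Lambda:=\rho^2/(1-\rho^2)$, where $\rho=\rho_\nu$. Put $r:=\rho/(1-\rho^2)$, so that $r^2=\Lambda^2+\Lambda$. Testing (16) at $\alpha/(1+\alpha)$ and at $1$ shows that $\alpha/(1+\alpha)\le\rho<1$, and hence $r\ge\alpha/2$. Equation (16) also says that

$$(r-\tfrac\alpha2)^2=(\Lambda-\tfrac\alpha2)^2+\chi_0^2.$$

Write $X=\frac\alpha2I+\Sigma+\Delta$, with $\Sigma$ skew and $\Delta$ symmetric. Then $\|\Sigma\|\le\chi_0$ and $\|\Delta\|\le\alpha/2$. Because $\Sigma w\perp w$,

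$$|Xw-\Lambda w|\le|(\tfrac\alpha2-\Lambda)w+\Sigma w|+|\Delta w|\le r|w|.$$

Squaring gives the required inequality.

For the last assertion take $U=V=\mathbb R$, $P=0$, $Q=\alpha/\chi_0^2$ and $R=1/\chi_0$. Then

$$X=K^{-1}=\begin{pmatrix}\alpha&\chi_0\\-\chi_0&0\end{pmatrix}.$$

Here $(\frac\alpha2-\Lambda)I+\Sigma$ is $r-\frac\alpha2$ times a rotation, and $\Delta$ is $\frac\alpha2$ times a reflection. A rotation and a reflection of the plane agree on some line. For $w$ on that line, all the inequalities are equalities. □

The radius $\varepsilon$ depends on $p$ and $q$ and may be very small. The next estimate involves neither $\varepsilon$ nor $a$.

**THEOREM 5.** *Let $\gamma_\nu\equiv\gamma$ and $0<\theta\le1$. Put $\beta:=(\chi\gamma)^2/\theta$ and $N_0:=\lceil(1+\beta)\ln(1+\beta)\rceil$. Then for every $N>N_0$,*

$$|w^N|\le\frac{\gamma\,d(z^0)}{(1-\theta/2)^{1/2}\,(N-N_0)}. \tag{17}$$

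*Proof.* Normalize to $\gamma=1$ and write $E_\nu=E(z^\nu,w^\nu)$. For $\nu\ge2$, monotonicity and (10) give

$$|w^{\nu-1}-w^\nu|^2\le|w^{\nu-1}|^2-|w^\nu|^2,\qquad E_\nu\le E_{\nu-1}-|w^\nu|^2+\chi|w^\nu||w^{\nu-1}-w^\nu|.$$

In particular $|w^\nu|$ is nonincreasing. Since $2\chi st\le\theta s^2+\beta t^2$, the quantities $\Phi_\nu:=2E_\nu+\beta|w^\nu|^2$ satisfy

$$\Phi_\nu\le\Phi_{\nu-1}-(2-\theta)|w^\nu|^2.$$

Starting from $\Theta_0=0$, put $\mu_\nu:=1+(2-\theta)\Theta_{\nu-1}$. Let $t_\nu$ be the largest number in $[0,1]$ with $\beta t_\nu\le\mu_\nu$, and put $\Theta_\nu:=\Theta_{\nu-1}+t_\nu$. Define $\mathcal V_0:=d(z^0)^2$ and $\mathcal V_\nu:=d(z^\nu)^2+\Theta_\nu\Phi_\nu$. By (14), for $1\le\nu\le N$,

$$\mathcal V_\nu-\mathcal V_{\nu-1}\le-2(1-t_\nu)E_\nu-(\mu_\nu-\beta t_\nu)|w^\nu|^2\le-(\mu_\nu-\beta t_\nu)|w^N|^2.$$

Summing and using $\mathcal V_N\ge\beta\Theta_N|w^N|^2$, we obtain

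$$|w^N|^2\sum\nolimits_{\nu=1}^N\mu_\nu\le d(z^0)^2.$$

As long as $t_\nu<1$, we have $\mu_\nu<\beta$ and $\mu_{\nu+1}\ge(1+1/\beta)\mu_\nu\ge e^{1/(1+\beta)}\mu_\nu$. Since $\mu_1=1$ and $\mu_\nu$ increases, it follows that $t_\nu=1$ for $\nu>N_0$. Hence $\mu_{N_0+1+i}\ge1+(2-\theta)i$ for $i\ge0$, and the sum is at least $(1-\theta/2)(N-N_0)^2$. □

Since $\theta$ is arbitrary, $|w^N|\le(1+o(1))\gamma d(z^0)/N$, where the $o(1)$ depends only on $\chi\gamma$. The constant $1$ is attained by minimizing $pu$ over $u\ge0$ with $p=\gamma u^0/N$. Order $N^{-1}$ was known for convex minimization; see Güler [22]. Theorem 5 extends it to the saddle point problem (2).

With $\theta=1$, the theorem also shows that (13) is in force once $\nu>N_0+\sqrt2\,\gamma d(z^0)/\varepsilon$. The general theory guarantees this only after about $(\gamma d(z^0)/\varepsilon)^2$ steps.

## 5. Acceleration by Moving the Centers.

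We now keep $\gamma$ fixed and change only the centers of the subproblems. Choose an integer $\lambda\ge\max\{1,8\chi\gamma\}$. The method is described in the normalization $\gamma=1$, with $J:=(I+\bar M)^{-1}$ denoting the solution of a subproblem.

A *long step from $y$* approximates a proximal step of length $\lambda$. Define the nonexpansive mapping

$$\mathcal T(\xi):=\frac{2}{\lambda+1}\,y+\frac{\lambda-1}{\lambda+1}\big(2J(\xi)-\xi\big).$$

Run Halpern's iteration $\xi_0=y$, $\xi_i=\big(y+i\,\mathcal T(\xi_{i-1})\big)/(i+1)$ up to $\xi=\xi_{9\lambda-1}$, and return

$$z:=J(\xi),\qquad w:=\xi-z\in\bar M(z),\qquad h:=\lambda w,\qquad \zeta:=y-h. \tag{18}$$

This takes $9\lambda$ subproblems.

A *run of order $n$ from $z^0$* consists of two phases of $n$ long steps each. Within a phase, step $j$ is taken from $y_j$ and returns $z_j,w_j,h_j,\zeta_j$. Each phase has weights $\Gamma_j$, increments $\omega_j:=\Gamma_j-\Gamma_{j-1}$, and sums $s_j:=\omega_1h_1+\cdots+\omega_jh_j$ with $s_0=0$. In the first phase $\zeta_0=z^0$ and

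$$\Gamma_j=\frac{j(j+1)}4,\qquad y_j=\frac{\Gamma_{j-1}\zeta_{j-1}+\omega_j(z^0-s_{j-1})}{\Gamma_j}. \tag{19}$$

In the second phase, index $0$ refers to the last output of the first phase. With $m=n-j+5$,

$$\Gamma_j=\frac1{m(m+1)},\qquad y_j=\zeta_{j-1}-\tfrac12(m+1)(m+2)(m-3)\,s_{j-1}. \tag{20}$$

The output of the run is the last pair $(z,w)$.

The ingredients come from convex minimization. The first phase follows Güler [23], with relative errors as in Monteiro and Svaiter [24]. The second is of the kind devised by Kim and Fessler [25] and Lee, Park and Ryu [26] for making gradients small, and the idea of joining two such phases appears in Nesterov et al. [27]. What is added here is that Theorem 2 lets them operate on a saddle point problem once the steps are long compared with $\chi$.

**THEOREM 6.** *Let $\lambda\ge\max\{1,8\chi\gamma\}$ be an integer. A run of order $n$ from any $z^0$ solves $18\lambda n$ subproblems with parameter $\gamma$ and returns $w\in\bar M(z)$ with*

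$$|w|\le\frac{17\,\gamma\,d(z^0)}{\lambda n^2}. \tag{21}$$

*Given a nonzero residual $w^0\in\bar M(z^0)$, runs of order $1,2,4,\ldots$ from $z^0$ eventually yield $|w|\le\frac12|w^0|$. If $d(z^0)\le a|w^0|$, as holds when $|w^0|\le\varepsilon$, this takes at most $36\lambda+420\sqrt{a\gamma\lambda}$ subproblems in all.*

*Proof.* Normalize to $\gamma=1$, and consider first one long step. Choose $\hat w\in\bar M(\hat z)$ with $\hat z+\lambda\hat w=y$. Then $\hat\xi:=\hat z+\hat w$ is a fixed point of $\mathcal T$, and $|y-\hat\xi|=(\lambda-1)|\hat w|$. For a nonexpansive mapping with fixed point $\hat\xi$, Lieder [10, Theorem 2.1] proves that Halpern's iterates satisfy

$$|\xi_i-\mathcal T(\xi_i)|\le2|\xi_0-\hat\xi|/(i+1).$$

Direct calculation from (18) gives $\xi-\mathcal T(\xi)=2(z-\zeta)/(\lambda+1)$. Hence $|z-\zeta|\le\lambda|\hat w|/9$. Also $z-\zeta=(z-\hat z)+\lambda(w-\hat w)$, so monotonicity gives $\lambda|w-\hat w|\le|z-\zeta|$. These two inequalities imply

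$$|z-\zeta|\le\tfrac18|h|.$$

Attach to each long step the number $e:=\lambda E(z,w)+\frac14|h|^2\ge0$. For any two steps $i$ and $j$, inequality (10) and $\chi/\lambda\le\frac18$ give

$$\lambda E(z_j,w_j)\le\lambda E(z_i,w_i)+h_j\cdot(\zeta_j-\zeta_i)+\tfrac18|h_j|^2+\tfrac14|h_i||h_j|.$$

It follows that

$$e_j\le e_i+h_j\cdot(\zeta_j-\zeta_i)+\tfrac12|h_j|^2. \tag{22}$$

This also holds with $(e_i,\zeta_i)$ replaced by $(0,\bar z)$, where $\bar z$ is the point of $Z$ nearest to $z^0$.

In the first phase, add $\Gamma_{j-1}$ times (22) for $i=j-1$ to $\omega_j$ times (22) for $\bar z$. The former is not needed for $j=1$, because $\Gamma_0=0$. Put $r_j:=z^0-s_j-\bar z$. By (19) and $\omega_j^2\le\Gamma_j$,

$$\Gamma_je_j-\Gamma_{j-1}e_{j-1}\le\omega_jh_j\cdot r_{j-1}-\tfrac12\Gamma_j|h_j|^2\le\tfrac12|r_{j-1}|^2-\tfrac12|r_j|^2.$$

The first phase therefore ends with $e\le2d(z^0)^2/n^2$.

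In the second phase, add $\Gamma_{j-1}$ times (22) for $i=j-1$ to $\omega_j$ times (22) for $i=n$. Sum over $j$, writing $\zeta_n-\zeta_j$ as a sum of consecutive differences. The result is

$$\Gamma_0(e_n-e_0)\le\sum_{j=1}^n\Big[(\zeta_j-\zeta_{j-1})\cdot(\Gamma_{j-1}h_j-s_{j-1})+\tfrac12\Gamma_j|h_j|^2\Big]. \tag{23}$$

Let $\sigma_j:=m(m+1)(m+2)(m-5)/8$, and note that $\omega_j=2/\big(m(m+1)(m+2)\big)$. The coefficient subtracted in (20) is $\beta_j:=\sigma_{j-1}-\sigma_j$, and

$$\zeta_j-\zeta_{j-1}=-h_j-\beta_js_{j-1},\qquad \beta_j\Gamma_{j-1}-1=2\sigma_j\omega_j,\qquad \Gamma_{j-1}-\sigma_j\omega_j^2=\frac{m+5}{2(m+2)}\,\Gamma_j.$$

The $j$th term in (23) therefore equals

$$\sigma_{j-1}|s_{j-1}|^2-\sigma_j|s_j|^2-\frac{3\Gamma_j}{2(m+2)}|h_j|^2.$$

Since $s_0=0$ and $\sigma_n=0$, the sum is at most $-|h_n|^2/140$. Using $e_n\ge0$ and $\Gamma_0\le n^{-2}$, we conclude that $|h_n|^2\le280\,d(z^0)^2/n^4$. This proves (21), and with it the termination of the doubling procedure.

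If $d(z^0)\le a|w^0|$, every order $n\ge\sqrt{34a/\lambda}$ halves the residual. The last order tried is then at most $\max\{1,2\sqrt{34a/\lambda}\}$, and the total number of subproblems is at most $36\lambda$ times that order. □

Take $\lambda$ of the order of $1+\chi\gamma$. A run of $N$ subproblems then has residual $O((1+\chi\gamma)\gamma d(z^0)/N^2)$. For $a\ge\chi$, repeated halving eventually costs $O(\sqrt{(1+a\gamma)(1+\chi\gamma)})$ subproblems each time, and the distance to $Z$ follows the residual through (7). The value of $a$ need not be known. In the stock model with $\gamma=1$ the count is $O(\sqrt{1+a})$, compared with $O(1+a)$ for restarted Halpern iteration.

To see that these orders are the right ones, call a scheme *affine* if it uses the fixed parameter $\gamma$ and takes every center in the affine hull of $z^0$ and the earlier subproblem solutions. The coefficients may depend on the problem in any way. This class, which is the one studied in [12], includes (4), relaxation, Halpern and Anderson iterations, and the method of Theorem 6. The proof below is an instance of the classical Bernstein–Walsh argument; compare [17].

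**THEOREM 7.** *Let $0\le\chi\le a$ with $a>0$, let $\gamma>0$ and $N\ge1$, and put $\kappa:=(1+a\gamma)(1+\chi\gamma)$. There is a box-diagonal problem with a unique saddle point $\bar z$, rotation modulus at most $\chi$, and (7) valid for all residuals, together with a point $z^0\ne\bar z$, such that the following holds. For every affine scheme, each point $z$ in the affine hull of $z^0$ and the first $N$ subproblem solutions satisfies*

$$|z-\bar z|\ge\frac12\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^N|z^0-\bar z|. \tag{24}$$

*Proof.* Normalize to $\gamma=1$, and let $\mathcal E:=[0,a]\cup[-i\chi,i\chi]\subset\mathbb C$. Put $b:=\sqrt{a^2+\chi^2}$ and $c:=\sqrt{1+\chi^2}$. The function $s\mapsto s\sqrt{1+\chi^2/s^2}$ maps the complement of $\mathcal E$ in the Riemann sphere conformally onto the complement of $[-\chi,b]$. It fixes $\infty$ and sends $-1$ to $-c$.

Composing with the inverse Joukowski map and an automorphism of the unit disk, we obtain a conformal map $\varphi$ from the complement of $\mathcal E$ onto the disk such that

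$$\varphi(-1)=0,\qquad|\varphi(\infty)|=\rho:=\frac{\sqrt{b+c}-\sqrt{c-\chi}}{\sqrt{b+c}+\sqrt{c-\chi}}.$$

Because $(b+c)/(c-\chi)=(b+c)(c+\chi)\ge\kappa$, we have $\rho\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Let $\mathcal R$ be the space of functions $\pi(s)=f(s/(1+s))$, where $f$ is a complex polynomial of degree at most $N$. For $\pi\in\mathcal R$ the product $\pi\varphi^N$ is holomorphic off $\mathcal E$. The maximum principle gives $|\pi(\infty)|\le\rho^{-N}\max_{\mathcal E}|\pi|$.

Since $\mathcal R$ is finite-dimensional, there are finitely many nonzero points $s_k\in\mathcal E$ such that $\max_{\mathcal E}|\pi|\le2\max_k|\pi(s_k)|$ for all $\pi\in\mathcal R$. By the Hahn–Banach theorem, $\pi(\infty)=\sum_k\eta_k\pi(s_k)$ on $\mathcal R$ for certain coefficients with $\sum_k|\eta_k|\le2\rho^{-N}$. The weights $\mu_k:=|\eta_k|/\sum_l|\eta_l|$ then satisfy

$$\sum\nolimits_k\mu_k|\pi(s_k)|^2\ge\tfrac14\rho^{2N}\quad\text{when }\pi\in\mathcal R,\ \pi(\infty)=1. \tag{25}$$

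Form an unconstrained problem with one block for each $k$. Its Lagrangian term is $u_k^2/(2s_k)$ if $s_k$ is real and $-u_kv_k/|s_k|$ if $s_k$ is imaginary. Then $\bar z=0$, $\|K^{-1}\|\le a$, and the skew part of $K^{-1}$ has norm at most $\chi$. Give block $k$ of $z^0$ the norm $\sqrt{\mu_k}$.

By induction, every point $z$ in the statement equals $f(J)z^0$ for a real polynomial $f$ of degree at most $N$ with $f(1)=1$. On block $k$, the matrix $f(J)$ multiplies lengths by $|f(s_k/(1+s_k))|$. Now (25) gives (24). □

For $a\gamma\ge1$, inequality (24) rules out any dimension-free count per halving of smaller order than $\sqrt\kappa$. For $N\ge1+\chi\gamma$, the choice $a\gamma=9N^2/(1+\chi\gamma)$ makes the right side of (24) at least $d(z^0)/6$. The residual at $z$ is then at least

$$\frac{(1+\chi\gamma)\,\gamma\,d(z^0)}{54N^2},$$

which matches the order of (21).

The examples grow in dimension with $N$. Theorem 7 says nothing about schemes that change the metric or combine primal and dual components with different coefficients.

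## 6. Consequences for Splitting Methods.

The results so far count strictly quadratic subproblems, each of which still couples all the stages. They carry over to an iteration in which that coupling is explicit. From a center $y=(\tilde u,\tilde v)$, the step of Chambolle and Pock [28] is

$$\begin{aligned}u&=\operatorname*{argmin}_{u'\in U}\big\{L(u',\tilde v)+\tfrac\gamma2|u'-\tilde u|^2\big\},\\ v&=\operatorname*{argmax}_{v'\in V}\big\{L(2u-\tilde u,v')-\tfrac\gamma2|v'-\tilde v|^2\big\}.\end{aligned} \tag{26}$$

As in [1, Theorems 4 and 5], it requires one backward and one forward pass through the dynamics, along with separate small problems for the stages. He and Yuan [29] observed that it is a proximal step. In the present notation it reads

$$H(y-z)\in\bar M(z),\qquad H:=\begin{pmatrix}\gamma I&R^*\\R&\gamma I\end{pmatrix}.$$

**THEOREM 8.** *Let $\gamma>\|R\|$. Measure distances in the norm $(z\cdot Hz)^{1/2}$ and residuals in its dual norm. Then Theorems 3, 5 and 6 hold with the step (26) in place of a subproblem, provided the proximal parameter in their statements is set to $1$ and the constants $a,\chi,\chi_0,\varepsilon$ are replaced by $2a\gamma,\ 2\chi\gamma,\ 2\chi_0\gamma,\ \varepsilon/\sqrt{2\gamma}$.*

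*Proof.* The matrix $H$ is positive definite, with $\|H\|\le2\gamma$. In the variables $\hat z=H^{1/2}z$ and $\hat w=H^{-1/2}w$, the step (26) is an ordinary proximal step with parameter $1$ for a maximal monotone mapping. The products $w\cdot z$ are unchanged. Distances grow by a factor of at most $\sqrt{2\gamma}$, and

$$|w|\le\sqrt{2\gamma}\,|\hat w|,\qquad|w\wedge w'|\le2\gamma\,|\hat w\wedge\hat w'|.$$

Thus (7) and Theorem 2 hold in the new variables, with the same energy and the stated constants. The proofs of Theorems 3, 5 and 6 use nothing else beyond maximal monotonicity. □

With $\gamma$ of the order of $\|R\|$, the plain iteration (26) therefore eventually halves the error in $O(1+a\|R\|+\chi^2\|R\|^2)$ passes. The bounds for linear programs reviewed in [14] are quadratic in a data-dependent error bound constant without restarts and linear in it with restarts. By Theorem 8 and the global part of Theorem 3, the dependence is already linear without restarts, apart from an additive term. For box-diagonal problems that term is controlled by the coupling matrix alone.
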